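# A Tight Lower Bound for Richardson Extrapolation of Proximal Gauss–Seidel under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Matrix Splitting Algorithm (GMSA) of Yuan, Zheng, Shen and Ghanem minimizes a quadratic plus a separable function by iterating a triangle proximal operator $\mathcal T$. Its authors propose to accelerate it by Richardson extrapolation, $x^{k+1}=x^k+\theta_k(\mathcal T(x^k)-x^k)$ with $\theta_k>0$. We show that, for the Gauss–Seidel splitting and convex problems with quadratic growth modulus $\sigma$, this gains at most a constant factor in the worst case. For every small $\sigma$ and every horizon $K$, we construct one bound-constrained least squares problem with unit diagonal on which **every** positive sequence $(\theta_k)$ leaves relative error at least $ce^{-c'\sigma k}$ for all $k\le K$. The sequence may be unbounded and chosen with full knowledge of the problem. Plain GMSA matches this rate. The instance has a singular Hessian and dimension up to exponential in $K$, and the absolute constants are very poor. We also show that extrapolation with long memory, using the same operator, does lower the exponent of $1/\sigma$.

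## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\tfrac12x^TAx+b^Tx+h(x),\tag{1}$$
where $A\succeq0$ is symmetric and $h$ is separable, closed, proper and convex. We assume that the solution set $X^*$ is nonempty and that $f$ has quadratic growth:
$$u(x)\triangleq f(x)-f^*\ge\tfrac\sigma2\operatorname{dist}(x,X^*)^2\quad\text{for all }x.\tag{2}$$
Quadratic growth is the function-value form of the error bounds used to prove linear convergence without strong convexity [2].

Yuan et al. [1] write $A=L+D+L^T$, with $D$ diagonal and $L$ strictly lower triangular. For $\omega\in(0,2)$ and $\epsilon\ge0$, their GMSA iterates the operator
$$\mathcal T(x)=(B+\partial h)^{-1}(-Cx-b),\qquad B=L+\tfrac1\omega D+\epsilon I,\quad C=A-B.$$
When $\omega=1$ and $\epsilon=0$, this is one cyclic sweep of exact coordinate minimization. Section 3.2 of [1] proposes the accelerated variant
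$$x^{k+1}=x^k+\theta_k\big(\mathcal T(x^k)-x^k\big),\qquad\theta_k\in(0,\infty).\tag{3}$$
It performs well in their experiments, but its worst-case gain is not quantified.

There is good reason to expect a gain when $\theta_k$ may be large. Long steps alone accelerate gradient descent, both on quadratics [3] and on smooth convex functions [4], and they accelerate proximal gradient descent [5]. Tuned step sizes also accelerate two-block descent on certain least squares problems [6]. For general cyclic sweeps, Bertrand and Massias [7] observe large gains from extrapolation, and they identify the nonsymmetry of the sweep as the obstacle to a proof.

The closest lower bounds for cyclic methods concern fixed parameters. Oswald [8] and Sun and Ye [9] give slow quadratic instances for SOR and cyclic coordinate descent. Kamri et al. [10] prove a lower bound for fixed block step sizes, and give numerical evidence against one momentum scheme. To our knowledge, no published result excludes a polynomial speed-up of (3), even for sequences fixed in advance.

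Our construction borrows several ideas. The unboundedness of triangular truncation is what drives [8]. Making a long step overshoot a kink appears in lower bounds for prescribed gradient descent schedules [11], and we recall from [12] the idea of passing selected overshoots to fresh coordinates. Weighting a countable family by a Kraft inequality comes from universal coding. Our main ingredient is a gadget that amplifies an overshoot whatever positive steps follow it. The amplification pays for not knowing the sequence in advance.

**Contributions.** **(i)** For $\omega=1$ and $\epsilon=0$, we construct a single instance satisfying (2) on which no positive sequence in (3) improves the order of the rate of plain GMSA, up to any given horizon (See Section 2). **(ii)** We show that long memory accelerates $\mathcal T$ polynomially under (2), at a rate depending on the splitting (See Subsection 3.1). **(iii)** We show that the three colours of our instance are necessary when $h$ acts on the first colour only (See Subsection 3.2). We also cover the default parameters of [1] under an arbitrary finite cap on $\theta_k$ (See Subsection 3.3).

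**Notation.** We say that $A$ has *$m$ colours* if the variables form $m$ consecutive groups whose diagonal blocks are identity matrices. We write $z_+$ for the positive part and $\Theta(a,k)=\sum_{l=a}^{k-1}\theta_l$. Constants $c,c',c_0,c_1,\dots$ and those in $O(\cdot)$ are absolute and positive. As in [1], we put $\delta=2\epsilon+\frac{2-\omega}\omega\min_iD_{ii}$. We use two facts from [1, Lemma 1(iii) and proof of Theorem 1]: for all $x,y$,
$$f(\mathcal T(x))-f(y)\le\langle C(\mathcal T(x)-x),\mathcal T(x)-y\rangle-\tfrac12\|\mathcal T(x)-y\|_A^2,\tag{4}$$
$$A-C-C^T\succeq\delta I.\tag{5}$$

## 2 Proposed Construction

Throughout this section $\omega=1$ and $\epsilon=0$. We first reduce (3) to a simpler iteration, then analyze two gadgets, and finally assemble the instance.

### 2.1 Reducing the Triangle Proximal Operator

For a matrix $M$ and a positive diagonal matrix $\Lambda$, consider
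$$z^{k+1}=z^k-\theta_kM\xi^k,\qquad\xi^k=\Lambda z^k_+,\qquad g(z)\triangleq\tfrac12z_+^T\Lambda z_+.\tag{6}$$
The following lemma embeds (6) in (3) exactly.

**Lemma 1.** *Let $z^0\in\mathbb R^N$ and $\|I-M\|\le\frac14$, and let $\Lambda$ have diagonal entries in $[\mu,\frac14]$ with $\mu>0$. There is a least squares problem (1) with $4N$ variables and three colours, in which $h$ imposes nonnegativity on $N$ variables of the first colour, together with a linear map $z(x)$ and a point $x^0$, such that:*

*(i) $f^*=0$ and $f(x)\ge\frac12g(z(x))$ for all $x$, with equality at $x^0$;*

*(ii) for every sequence $(\theta_k)$, the iterates of (3) and (6) satisfy $z(x^k)=z^k$;*

*(iii) condition (2) holds with $\sigma=c_0\mu$.*

*Proof.* Put $Z=2(I-M)$ and $P=(\Lambda/2)^{1/2}$, and define $G\succ0$ by
$$G^2=\begin{bmatrix}I&Z^T\\Z&I\end{bmatrix}-\begin{bmatrix}P^2&P^2\\P^2&P^2\end{bmatrix},\qquad\text{so that }\tfrac14I\preceq G^2\preceq\tfrac32I.$$
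Let $\mathcal K=\{(v,(I-Z)v):v\in\mathbb R^N\}$, and let the columns of $Q$ be an orthonormal basis of $G\mathcal K$. For $x=(x_1,x_2,x_3,x_4)$, write $\tilde x=(x_3,x_4)$ and $z=z(x)=x_3+x_4$. Set
$$f(x)=\tfrac12\|x_1+Pz\|^2+\tfrac12\|G\tilde x-Qx_2\|^2\quad\text{if }x_1\ge0,$$
and $f(x)=+\infty$ otherwise. The four diagonal blocks of $A$ are identities, $A_{21}=0$, and $A_{43}=Z$. The colours are therefore $(x_1,x_2)$, $x_3$ and $x_4$.

The halves of $(v,(I-Z)v)$ add up to $2Mv$. Hence each $z$ has a unique lift $\hat z\in\mathcal K$ whose halves add up to $z$. The linear map $\ell(z)=(-Pz,Q^TG\hat z,\hat z)$ has norm $O(1)$, and $f(\ell(z))=0$ whenever $z\le0$.

(i) If $x_1\ge0$, then $\|x_1+Pz\|^2\ge\|Pz_+\|^2=g(z)$. We have $f=\frac12g(z^0)$ at $x^0=((-Pz^0)_+,Q^TG\hat z^0,\hat z^0)$.

(ii) Suppose $\tilde x\in\mathcal K$, and put $\xi=\Lambda z_+$. The sweep first sets $x_1$ to $(-Pz)_+$ and $x_2$ to $Q^TG\tilde x$. The two residuals become $Pz_+$ and $0$, so the partial gradients in $x_3$ and $x_4$ both equal $\xi/2$. The sweep then changes $x_3$ by $-\xi/2$, and after that changes $x_4$ by $-(I-Z)\xi/2$. This change lies in $\mathcal K$, and its halves add up to $-M\xi$. The claim follows by induction.

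(iii) Let $x$ be feasible. Since $G^{-1}Qx_2\in\mathcal K$, it is the lift of some $z'$. It differs from $\tilde x$ by at most $2\|G\tilde x-Qx_2\|$. Hence $\|z-z'\|$ and $\|x-\ell(z')\|$ are $O(\sqrt{f(x)})$. Part (i) gives $\|z_+\|^2\le4f(x)/\mu$. Thus $x$ lies within $O(\sqrt{f(x)/\mu})$ of the solution $\ell(z-z_+)$. ∎

### 2.2 Relays and Cascades

Fix an integer $J\ge1$, and put $\mu=20^{-J}$ and $E=1/(4\mu)\ge5$.

A *module* has finitely many coordinates $j=1,2,\dots$ with curvatures $\mu_j$. It is driven by a nondecreasing real sequence $w_0^k$, called its *input*. Starting from $w_j^0=0$ for $j\ge1$, it evolves by
$$U_j^k=\sum_{i=0}^{j-1}\frac{w_i^k}{20(j-i)},\qquad z_j^k=U_j^k-w_j^k-\sum_{i>j}\frac{w_i^k}{20(i-j)},\tag{7}$$
$$\xi_j^k=\mu_j(z_j^k)_+,\qquad w_j^{k+1}=w_j^k+\theta_k\xi_j^k.$$
Its *output* and *rate* are
$$W^k=\sum_{j\ge1}w_j^k/j,\qquad F^k=\sum_{j\ge1}\xi_j^k/j.$$
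Thus $W^{k+1}=W^k+\theta_kF^k$, and the output is nondecreasing. We use two types of module:

- A *relay* has one coordinate, with curvature $\mu$.
- A *cascade* has $J$ coordinates, with curvatures $\mu_j=20^{-j}$.

Each module carries a label $S>0$, called its *scale*. It is *loaded on $(a,a')$* if its input is at most $0$ at all times $k\le a$ and at least $S$ at time $a'$. In that case $w_j^k=0$ for all $j\ge1$ and $k\le a+1$.

**Lemma 2.** *Let a relay be loaded on $(a,a')$. If $k\ge a'$ and $\Theta(a+1,k)\le2E$, then*
$$z_1^k\ge S/40,\qquad F^k\ge S/(160E),\qquad F^k\ge W^k/(4E).$$

*Proof.* For $l\le k$ we have $z_1^l\le U_1^l\le U_1^k$, and $U_1^k\ge S/20$. Hence $w_1^k\le\mu\Theta(a+1,k)U_1^k\le U_1^k/2$. It follows that $z_1^k\ge U_1^k/2\ge\max(S/40,W^k)$. Finally, $F^k=z_1^k/(4E)$. ∎

The next lemma is the core of the construction. It says that the rate of a cascade decays more slowly than the inverse of the accumulated step length.

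**Lemma 3.** *There are absolute constants $\alpha\in(0,\frac17)$ and $c_1\in(0,1)$ with the following property. Let a cascade be loaded on $(a,a+1)$. If $k\ge a+1$ and $\tau\triangleq\Theta(a+1,k)\le2E$, then*
$$F^k\ge c_1S(1+\tau)^{6\alpha-1},\qquad F^k\ge c_1W^k(1+\tau)^{-1-\alpha}.$$

*Proof.* (i) *The front.* From time $a+1$ on, each $U_j$ is positive and nondecreasing, and $z_j\le U_j$. Hence
$$w_j^l\le\mu_j\tau U_j^l\qquad(a<l\le k).\tag{8}$$
Put $\varphi_a=1$. For $a<l\le k$, let $\varphi_l$ be the least $j\ge\varphi_{l-1}$ with $w_j^l\le U_j^l/2$. It exists because $j=J$ qualifies by (8).

If the front passes an index $j$ at time $l$, then $w_j^l>U_j^l/2$, and (8) gives $20^j<2\tau$. Therefore
$$20^{\varphi_k}\le40(1+\tau).\tag{9}$$

(ii) *Coordinates beyond the front.* We show by induction on $k$ that
$$\sum_{i>\varphi_k}w_i^k\le U_{\varphi_k}^k.\tag{10}$$
Suppose (10) holds at time $l$, and write $\varphi=\varphi_l$. By (7),
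$$z_\varphi^l\ge\tfrac14U_\varphi^l,\qquad z_i^l\le U_i^l\le U_\varphi^l+\tfrac1{20}\sum_{i'\ge\varphi}w_{i'}^l\le2U_\varphi^l\quad(i>\varphi).\tag{11}$$
Hence $\xi_i^l\le8\cdot20^{\varphi-i}\xi_\varphi^l$ for $i>\varphi$. For every $j\ge\varphi$, we obtain
$$\sum_{i>j}\xi_i^l\le\tfrac8{19}\,20^{\varphi-j}\xi_\varphi^l\overset{(a)}\le\xi_j^l+\sum_{1\le i<j}\frac{\xi_i^l}{40(j-i)},$$
where step $(a)$ uses $\frac8{19}20^{-m}\le\frac1{40m}$ for $m\ge1$.

Take $j=\varphi_k$, which is at least every earlier front. Multiplying by $\theta_l$ and summing over $a<l<k$ gives $\sum_{i>j}w_i^k\le w_j^k+\frac12U_j^k\le U_j^k$. This proves (10), including the case $k=a+1$, where the sum over $l$ is empty.

(iii) *Amplification.* Define
$$\lambda_0=1,\qquad\lambda_j=\sum_{i=0}^{j-1}\frac{\lambda_i}{40(j-i)}.$$
The front passes indices in increasing order, and $w_j>U_j/2$ when it passes $j$. By induction on $j$, we have $w_j\ge S\lambda_j$ from that time on. Thus $U_{\varphi_k}^k\ge2S\lambda_{\varphi_k}$.

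Since the harmonic series diverges, we can fix $r$ with $\sum_{i=1}^r\frac1{40i}\ge2$. For $j\ge r$ we then have $\lambda_j\ge2\min_{1\le i\le r}\lambda_{j-i}$. Hence $\lambda_j\ge\underline\lambda\,2^{j/r}$ for all $j$, where $\underline\lambda=\min_{j<r}2^{-j/r}\lambda_j>0$. Define $\alpha$ by $20^{7\alpha}=2^{1/r}$.

(iv) *The two bounds.* Write $\varphi=\varphi_k$ and $U=U_\varphi^k$. By (11), $F^k\ge20^{-\varphi}U/(4\varphi)$. By (7) and (10),
$$W^k\le\sum_{j\ge1}w_j^k\le20\varphi U+\tfrac12U+U\le22\varphi U.$$
Therefore
$$F^k\ge\frac{\underline\lambda S\,20^{(7\alpha-1)\varphi}}{2\varphi},\qquad F^k\ge\frac{20^{-\varphi}W^k}{88\varphi^2}.$$
Since $\varphi^2=O(20^{\alpha\varphi})$, both claims follow from (9). ∎

**Remarks.** The coupling $1/(20(j-i))$ is skew-symmetric and has small norm, while its lower triangle has unbounded row sums. Part (ii) shows that the decreasing curvatures keep the upper triangle from cancelling the lower one.

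### 2.3 Lower Bound Analysis

A *chain* is a finite sequence of modules. The first is the *root*, a relay with constant input $1$ and scale $1$, which is loaded on $(-1,0)$. Each later module has input $W^k-t$, where $W^k$ is the output of its predecessor and $t\ge0$ is a fixed *threshold*. Later modules do not affect earlier ones.

Every chain is an instance of (6). Indeed, (7) reads $z^k=z^0-Mw^k$, where $I-M$ has two parts:

- Its diagonal blocks have off-diagonal entries $1/(20(j-i))$ and zero diagonal. Hilbert's inequality [13] states that every finite matrix $(1/(j-i))_{j\ne i}$ has norm at most $\pi$.
- Its subdiagonal blocks have entries $1/(20ij)$, and so have norm at most $\pi^2/120$.

Hence $\|I-M\|\le\pi/20+\pi^2/120<\frac14$. Initially only the root coordinate is positive, so every chain has $g(z^0)=g_0\triangleq\mu/800$.

We now give weights to a countable family of chains. The root has weight $p=1$. Let $\Gamma$ be a chain whose last scale is $S$. An *extension* $\Gamma'$ appends a module of either type, with scale $S'\in2^{\mathbb Z}$ and threshold $t\in\{0,S',2S',\dots\}$. Its weight is
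$$p(\Gamma')=\frac{p(\Gamma)}{40}\Big(1+\frac t{S'}\Big)^{-2}\min\Big(\frac{S'}S,\frac S{S'}\Big)^{1/2}.$$
The extensions of $\Gamma$ have total weight $\frac2{40}\cdot\frac{\pi^2}6(3+2\sqrt2)\,p(\Gamma)<\frac12p(\Gamma)$. Therefore
$$\sum_\Gamma p(\Gamma)\le2.\tag{12}$$
The *value* of a chain is $V(\Gamma)=p(\Gamma)S$. None of these definitions depends on $(\theta_k)$.

**Lemma 4.** *Let the last module of $\Gamma$ have scale $S$ and output $W$. Let $0\le a<a'$ and $\Delta=W^{a'}-W^a$. Suppose that $\Delta\ge XS/Y_1$ and $\Delta\ge W^a/Y_2$, where $X,Y_1,Y_2\ge1$. Then, for either type of module, there is an extension $\Gamma'$ whose new module is loaded on $(a,a')$, with $S'\le W^{a'}$ and*
$$V(\Gamma')\ge2^{-14}X^{1/2}Y_1^{-3/2}Y_2^{-2}\,V(\Gamma).$$

*Proof.* Choose a power of two $S'\in(\Delta/4,\Delta/2]$, and put $t=S'\lceil W^a/S'\rceil$. Then $W^a\le t$ and $W^{a'}-t\ge\Delta-S'\ge S'$, so the module is loaded. Moreover, $1+t/S'\le2+4W^a/\Delta\le6Y_2$. With $\rho=S'/S\ge X/(4Y_1)$, we obtain
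$$\frac{V(\Gamma')}{V(\Gamma)}=\frac{\min(\rho^{1/2},\rho^{3/2})}{40(1+t/S')^2}\ge\frac{X^{1/2}(4Y_1)^{-3/2}}{40\cdot36\,Y_2^2}.\qquad∎$$

The following lemma finds a valuable chain for each sequence. Stretches with many steps cost a constant factor each, and stretches with few steps cost nothing.

**Lemma 5.** *There are absolute constants $c_2\in(0,1)$ and $H_0\ge1$ with the following property. For every positive sequence $(\theta_l)$ and every $k\ge0$, some chain $\Gamma$, built from the root by at most $k$ extensions, satisfies:*

*(i) $V(\Gamma)\ge c_2^{\,1+8H_0\mu k}$;*

*(ii) its trajectory has $g(z^k)\ge g_0S^2/4$, where $S$ is its last scale;*

*(iii) each extension multiplies the value by at least $c_2\mu^5$, and each new scale is at most the output at time $k$ of the preceding module.*

*Proof.* Put $e_0=0$, and let $e_{i+1}$ be the least $e$ with $\Theta(e_i,e)\ge E$, or $\infty$ if there is none. *Epoch $i$* consists of the steps $e_i\le l<e_{i+1}$. For these steps, $\Theta(e_i,l)<E$. Let $I$ satisfy $e_I\le k<e_{I+1}$.

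For $1\le i\le I$, let $a_i$ be the largest $a$ with $\Theta(a,e_i)\ge E$. Then $a_i\ge e_{i-1}$ and $\Theta(a_i+1,e_i)<E$. Put $a_0=-1$.

Call a chain *ready at $i$* if it ends in a relay loaded on $(a_i,e_i)$. Lemma 2 then applies to that relay throughout epoch $i$. The root is ready at $0$. We advance by two kinds of move. Below, $c_2$ denotes a sufficiently small constant that depends only on $c_1$.

*Ordinary move, from $i$ to $i+1$.* By Lemma 2, Lemma 4 applies on $(a_{i+1},e_{i+1})$ with $X=1$, $Y_1=160$ and $Y_2=4$. Append a relay. The value is multiplied by at least $c_2$.

*Amplifying move, from $i$ to $i+2$.* Suppose that $i+2\le I$ and that epoch $i$ has at most $E/(2H_0)$ steps. In particular, $E\ge2H_0$. Let $m(H)$ count the steps of this epoch with $\theta_l\ge H$.

The numbers $\min(\theta_l,E)$ add up to at least $E$ over the epoch, and steps shorter than $H_0$ contribute at most $E/2$. Hence
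$$\sum_H2H\,m(H)\ge E/2,$$
where $H$ runs over the numbers $2^jH_0\le E$ with $j\ge0$. Take $H_0$ so large that $\sum_{j\ge0}(2^jH_0)^{-\alpha/10}<\frac14$. Then some $H\in[H_0,E]$ has $m\triangleq m(H)\ge1$ and
$$E/H\le mH^{\alpha/10}.\tag{13}$$

Let $k_1<\dots<k_m$ be the steps counted by $m(H)$. We append cascades loaded on $(k_j,k_j+1)$ for $j=1,\dots,m$, followed by a relay loaded on $(a_{i+2},e_{i+2})$.

- *First cascade.* Put $y_1=E/H$. By Lemma 2, Lemma 4 applies with $X=1$, $Y_1=160y_1$ and $Y_2=4y_1$. The value is multiplied by at least $c_2y_1^{-5}$.

- *Cascade $j\ge2$.* Put $\tau_j=\Theta(k_{j-1}+1,k_j)<E$ and $y_j=1+\tau_j/H$, so that $1+\tau_j\le Hy_j$. By Lemma 3 and $\theta_{k_j}\ge H$, Lemma 4 applies with
$$X=H^{6\alpha},\qquad Y_1=y_j/c_1,\qquad Y_2=H^\alpha y_j^{1+\alpha}/c_1.$$
The factor is at least $c_2H^\alpha y_j^{-5}$.

- *Final relay.* We have $\Theta(k_m+1,e_{i+1})<E$. This is clear if $k_m$ is the last step of epoch $i$. Otherwise the last step is shorter than $\theta_{k_m}$, so the sum is at most $\Theta(k_m,e_{i+1}-1)<E$. Lemma 3 therefore applies to the last cascade throughout epoch $i+1$, with $1+\tau\le3E$. We may take
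$$X=E^{6\alpha},\qquad Y_1=3/c_1,\qquad Y_2=9E^\alpha/c_1.$$
The factor is at least $c_2E^\alpha\ge c_2H^\alpha$.

Since $\sum_{j\ge2}\tau_j<E$, inequality (13) gives $\sum_jy_j\le m+2E/H\le3mH^{\alpha/10}$. The whole move multiplies the value by at least
$$c_2^{m+1}H^{\alpha m}\prod_jy_j^{-5}\overset{(a)}\ge\big(3^{-5}c_2^2H^{\alpha/2}\big)^m\overset{(b)}\ge1,$$
where step $(a)$ uses the arithmetic–geometric mean inequality, and step $(b)$ holds once $H_0$ is large enough.

Use the amplifying move whenever it is available, and the ordinary move otherwise, until the chain is ready at $I$. Every ordinary move, except possibly the last, crosses more than $E/(2H_0)$ steps. There are thus at most $1+8H_0\mu k$ ordinary moves, which proves (i).

Lemma 2 at time $k$ gives (ii). Part (iii) follows from the factors above, from $y_j\le1/\mu$, and from $S'\le W^{a'}$ with $a'\le k$. Finally, the times $a'$ of successive extensions strictly increase, so there are at most $k$ extensions. ∎

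We now prove the main result.

**Theorem 1 (Lower Bound for Richardson Extrapolation).** *There are absolute constants $\sigma_0,c,c'>0$ with the following property. For every $\sigma\in(0,\sigma_0]$ and every integer $K\ge1$, there are a three-colour least squares problem (1) satisfying (2) and a feasible, non-optimal point $x^0$. The function $h$ imposes nonnegativity on some variables of the first colour. For $\omega=1$, $\epsilon=0$ and every positive sequence $(\theta_k)$, the iterates of (3) satisfy*
$$\min\{u(x^k),\,u(\mathcal T(x^k))\}\ge c\,e^{-c'\sigma k}\,u(x^0),\qquad0\le k\le K.$$

*Proof.* (i) *The instance.* Put $\sigma_0=c_0/20$, and let $J$ be the largest integer with $c_020^{-J}\ge\sigma$. Then $J\ge1$ and $\mu<20\sigma/c_0$. Define
$$K'=K+1,\qquad v_0=(c_2\mu^5)^{K'},\qquad p_0=\tfrac14\,20^{-2K'}v_0^2.$$
Let $\mathcal F$ be the set of chains of weight at least $p_0$. It contains the root and is finite by (12).

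To each $\Gamma\in\mathcal F$, append a *tail* of $K'$ relays with threshold $0$, and multiply its initial point by $\sqrt{p(\Gamma)}$. Take the direct sum of these systems. Iteration (6) is positively homogeneous, so $g$ on the direct sum is the $p$-weighted sum of its values on the unscaled systems. In particular, $g_0\le g(z^0)\le2g_0$.

We claim that, for every positive sequence and every $k\le K'$,
$$g(z^k)\ge\tfrac18\,c_2^{\,2+16H_0\mu k}\,g(z^0).\tag{14}$$
Let $\Gamma$ be the chain given by Lemma 5.

(ii) *The case $\Gamma\in\mathcal F$.* Since $p(\Gamma)\le1$, this summand contributes at least $p(\Gamma)g_0S^2/4\ge g_0V(\Gamma)^2/4$. This proves (14).

(iii) *The case $\Gamma\notin\mathcal F$.* Let $\Gamma_2$ be the shortest prefix of $\Gamma$ outside $\mathcal F$, with last scale $S_2$. Let $\Gamma_1\in\mathcal F$ be its predecessor, with last output $W$. Lemma 5(iii) gives
$$p(\Gamma_1)(W^k)^2\ge p(\Gamma_2)S_2^2=V(\Gamma_2)^2/p(\Gamma_2)\ge v_0^2/p_0.$$

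Denote the outputs along the tail of $\Gamma_1$ by $W_0=W,W_1,\dots,W_{K'}$. The coordinate of the $j$-th tail relay is $z_j=W_{j-1}/20-W_j$. By induction on $j$, we have $W_j^l=0$ for $l\le j$. Thus $W_{K'}^k=0$, and telescoping gives
$$W^k=\sum_{j=1}^{K'}20^jz_j^k.$$
Some $z_j^k$ is therefore at least $\frac12\,20^{-K'}W^k$. This summand contributes at least $\mu\,20^{-2K'}v_0^2/(8p_0)=\mu/2\ge g(z^0)$, which again proves (14).

(iv) *Return to GMSA.* Apply Lemma 1 to the direct sum. Condition (2) holds because $c_0\mu\ge\sigma$, and (14) gives the bound on $u(x^k)$. The point $\mathcal T(x^k)$ is iterate $k+1$ of the sequence in which $\theta_k$ is replaced by $1$, so (14) applies to it too. ∎

**Remarks.** **(i)** The bound is tight. With three colours, $\delta=1$ and $\|C\|\le2$, because each off-diagonal block of $A$ has norm at most $1$. For plain GMSA, put $d^k=x^{k+1}-x^k$. Taking $y=x^k$ in (4) gives $u(x^k)-u(x^{k+1})\ge\frac12\|d^k\|^2$. Taking for $y$ the solution nearest to $x^{k+1}$, and using (2), gives $u(x^{k+1})\le8\|d^k\|^2/\sigma$. Hence
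$$u(x^k)\le(1+\sigma/16)^{-k}u(x^0).$$
On this class, reaching a small relative accuracy $\gamma$ therefore takes order $\sigma^{-1}\log(1/\gamma)$ sweeps in the worst case, with or without (3).

**(ii)** The instance is fixed before the sequence. The theorem thus covers line searches, randomized rules, the adaptive rule GMSA-A of [1] with any positive safeguards, and rules that know a solution, provided their steps are positive.

**(iii)** Inequalities (2) and (4) also give $\operatorname{dist}(x,X^*)\le(1+4/\sigma)\|x-\mathcal T(x)\|$. This is Assumption 1 of [1], with $x^*$ the nearest solution and $\eta=O(1/\sigma)$. Hence (3) cannot improve the linear dependence on $\eta$ in [1, Theorem 2].

**(iv)** Let $R$ be the largest distance from a point of the initial sublevel set to $X^*$, so that $R^2\le2u(x^0)/\sigma$. For large $K$, taking $\sigma=1/K$ gives error $\Omega(R^2/K)$ at every $k\le K$. This matches the order $1/k$ in [1, Theorem 3].

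**(v)** The dimension is at most $\sigma^{-O(K)}$. For one prescribed sequence and one time $k\ge1$, a single chain gives the bound on $u(x^k)$, in dimension $O(k\log(1/\sigma))$.

## 3 Extensions

This section examines which features of the setting the lower bound depends on.

### 3.1 Acceleration via Long Memory

We keep the operator $\mathcal T$, now with general $\omega$ and $\epsilon$, but extrapolate along all past displacements. Define weights $\beta_j$ by
$$\chi(\zeta)\triangleq(1-\zeta)^\nu=1-\sum_{j\ge1}\beta_j\zeta^j.$$
Starting from $y^0$ with $f(y^0)<\infty$, compute for $k=1,\dots,K$:
$$x^k=y^{k-1}+\sum_{j=1}^{k-1}\beta_jd^{k-j},\qquad y^k=\mathcal T(x^k),\qquad d^k=y^k-y^{k-1}.\tag{15}$$
These are the classical fractional difference weights [14]. The proof below is a frequency-domain energy argument in the spirit of [15]. Accelerated cyclic methods that change the sweep itself are known [16], whereas (15) only calls $\mathcal T$.

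**Theorem 2 (Acceleration with Memory).** *Assume (2) and $\delta>0$. Let $0<\nu\le\frac12$ satisfy $\nu\|C\|\le\delta/10$, and let $K^{1+\nu}\ge\delta/\sigma$. Then*
$$\min_{1\le k\le K}u(y^k)\le\Big(1-\frac1{(1+c_3\|C\|/\delta)^2}\Big)u(y^0).$$

*Proof.* All integrals are over the unit circle with normalized measure. Put $d(\zeta)=\sum_{k=1}^Kd^k\zeta^k$ and $\mathcal E=\int|\chi|\,\|d\|^2$. For $k\le K$, the vector $y^k-x^k$ is the $k$-th coefficient of $\chi d$.

(i) On the circle, $\chi=|\chi|e^{i\vartheta}$ with $|\chi|\le2^\nu$ and $|\vartheta|\le\nu\pi/2$. For a complex unit vector $v$,
$$\tfrac12v^*Av-\operatorname{Re}(\chi v^*Cv)\overset{(a)}\ge|\chi|\Big(2^{-\nu}\tfrac\delta2-|e^{i\vartheta}-2^{-\nu}|\,\|C\|\Big)\overset{(b)}\ge\tfrac\delta8|\chi|,$$
where step $(a)$ uses $A\succeq2^{-\nu}|\chi|A$ and (5), and step $(b)$ uses $|e^{i\vartheta}-2^{-\nu}|\le\nu(\frac\pi2+\ln2)$. Sum (4) with $x=x^k$ and $y=y^{k-1}$, and apply Parseval's identity. This gives
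$$u(y^0)-u(y^K)\ge\delta\mathcal E/8.\tag{16}$$

(ii) Let $x^*$ be the solution nearest to $y^0$. Put $r^k=y^k-x^*$, $r(\zeta)=\sum_{k=1}^Kr^k\zeta^k$ and $\bar r=\max_{0\le k\le K}\|r^k\|$. We have
$$y^k-y^0=\int d(\zeta)\sum_{j=1}^k\zeta^{-j},\qquad\int\min\Big(K,\frac2{|1-\zeta|}\Big)^2|\chi|^{-1}=O(K^{1+\nu}).$$
The Cauchy–Schwarz inequality therefore gives $\bar r^2=O(\|r^0\|^2+K^{1+\nu}\mathcal E)$.

Where $|1-\zeta|\le1/K$, we use $\|r\|\le K\bar r$. Elsewhere, the identity $(1-\zeta)r=d+r^0\zeta-r^K\zeta^{K+1}$ gives $\|r\|\le K\|d\|+2\bar r/|1-\zeta|$. Integrating, we obtain
$$\int|\chi|\,\|r\|^2=O(K^2\mathcal E+K^{1-\nu}\bar r^2)=O(K^2\mathcal E+K^{1-\nu}\|r^0\|^2)\overset{(a)}=O\big(K^2u(y^0)/\delta\big),$$
where step $(a)$ uses (16), (2) and the choice of $K$.

(iii) Put $\Delta=u(y^0)-\min_{1\le k\le K}u(y^k)$, so that $\mathcal E\le8\Delta/\delta$ by (16). Sum (4) with $y=x^*$. By Parseval's identity and the Cauchy–Schwarz inequality,
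$$u(y^0)-\Delta\le\frac{\|C\|}K\,\mathcal E^{1/2}\Big(\int|\chi|\,\|r\|^2\Big)^{1/2}\le\frac{c_3\|C\|}\delta\sqrt{\Delta\,u(y^0)}.$$
Adding $\Delta\le\sqrt{\Delta\,u(y^0)}$ and rearranging proves the claim. ∎

**Remarks.** On three-colour problems with $\omega=1$ and $\epsilon=0$, we may take $\nu=1/20$. Restarting (15) from its best point then reaches relative accuracy $\gamma$ in $O(\sigma^{-20/21}\log(1/\gamma))$ sweeps, for $\sigma\le1$. We have not optimized this exponent. The result separates extrapolation with memory from every choice of steps in (3). It also shows that Theorem 1 cannot be proved by a span argument, since such an argument would apply to (15) as well.

### 3.2 When A Has Two Colours

**Proposition 1.** *Let $A$ have two colours, let $h$ depend only on the first, and assume (2) with $\sigma\le1$. For $\omega=1$ and $\epsilon=0$, some positive sequence depending only on $\sigma$ achieves $u(\mathcal T(x^k))\le\gamma u(x^0)$ after $O(\sigma^{-0.787}\log(1/\gamma))$ steps of (3), for any $\gamma\le\frac12$.*

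*Proof.* Write $x=(x_1,x_2)$ by colours, and put $\tilde f(x_2)=\min_{x_1}f(x_1,x_2)$. This function is convex, and $\tilde f-\frac12\|\cdot\|^2$ is concave because it is a minimum of affine functions. Hence $\tilde f$ is $1$-smooth. It also inherits (2).

The second block of $\mathcal T(x)$ is $x_2-\nabla\tilde f(x_2)$, and $f(\mathcal T(x))\le\tilde f(x_2)\le f(x)$. Thus (3) performs gradient descent on $\tilde f$ with step sizes $\theta_k$.

Altschuler and Parrilo [4] give, for $m=2^j-1$, positive step sizes whose error after $m$ steps on any $1$-smooth convex function is $O(m^{-\log_2(1+\sqrt2)})$ times the squared initial distance to a minimizer. By (2), $O(\sigma^{-0.787})$ such steps halve the error. Repeat this block. ∎

### 3.3 When $\epsilon$ is Positive

The default parameters in [1] are $\omega=1$ and $\epsilon=0.01$. We treat positive $\epsilon$ by multiplying $f$ by a constant $s>0$. This preserves relative errors and the ratio $\sigma$ of the growth modulus to the diagonal of $A$.

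**Corollary 1.** *Let $\epsilon>0$. The bound in Theorem 1 holds for a suitable multiple $sf$ of its instance, with $c/2$ in place of $c$, in each of these cases:*

*(i) $1<\omega<2$, for all positive sequences;*

*(ii) $\omega=1$, for all sequences in $(0,\bar\theta]$, where $\bar\theta\ge1$ is any finite cap fixed in advance.*

*Proof.* (i) For $s=\epsilon\omega/(\omega-1)$, the diagonal of $B$ is $s/\omega+\epsilon=s$. Hence $\mathcal T$ is exactly the operator of Section 2.

(ii) GMSA on $sf$ with parameter $\epsilon$ coincides with GMSA on $f$ with parameter $\epsilon/s$. For $k\le K+1$, the quantity $g(z(x^k))$ is continuous in $(\epsilon/s,\theta)$ on the compact set $[0,1]\times[0,\bar\theta]^{K+1}$. By uniform continuity, (14) holds up to a factor $\frac12$ for all these sequences once $s$ is large. Lemma 1(i) completes the proof. ∎

## 4 Conclusions

For the Gauss–Seidel splitting under quadratic growth, Richardson extrapolation with positive steps improves the worst-case complexity of GMSA by at most a constant factor, however the steps are chosen. Extrapolation with long memory gives a polynomial improvement with the same operator.

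The lower bound is asymptotic. Its constants are extremely large (the integer $r$ in Lemma 3 is of order $e^{80}$), so it is consistent with the speed-ups observed in [1]. We have not proved it for strongly convex problems, for negative steps, or for pairs $(\omega,\epsilon)$ outside Theorem 1 and Corollary 1.

## References

[1] G. Yuan, W.-S. Zheng, L. Shen, B. Ghanem. A generalized matrix splitting algorithm. arXiv:1806.03165, 2018.

[2] D. Drusvyatskiy, A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.*, 2018.

[3] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.

[4] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*; arXiv:2309.16530.

[5] J. Bok, J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025.

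[6] L. Peng, W. Yin. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020, 2024.

[7] Q. Bertrand, M. Massias. Anderson acceleration of coordinate descent. *AISTATS*, 2021.

[8] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing* 52, 1994.

[9] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

[10] Y. Kamri, F. Glineur, J. M. Hendrickx, I. Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675, 2025.

[11] G. Kornowski, O. Shamir. Open problem: anytime convergence rate of gradient descent. *COLT*, 2024.

[12] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. Preprint, 2026. (Cited from memory, for credit only.)

[13] H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

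[14] C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.

[15] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[16] C. Y. Lin, C. Song, J. Diakonikolas. Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. *ICML*, 2023.
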